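# Tower Bounds for the Equality Problem in Popperian Parallel Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the model of parallel learning due to Kinber, Smith, Velauthapillai, and Wiehagen [6], a learner reads $n$ distinct functions and answers once, with $n$ programs of which at least $m$ must be correct. The learner is *popperian* if it only outputs total programs. The classes learnable in this way form $(m,n)PFIN$.

Kummer and Stephan [7] characterized the inclusions between these criteria by a finite game. Their theorem decides each single instance but does not reveal the inclusion structure, and they asked for an explicit description of the equalities. Equal criteria must allow the same number $d=n-m$ of errors, so the question concerns the chains
$$(1,d+1)PFIN\supseteq(2,d+2)PFIN\supseteq(3,d+3)PFIN\supseteq\cdots.$$
For $d=1$ they found that the chain is constant from $(4,5)PFIN$ on. For $d\ge2$ we know of no earlier result that gives even one equality.

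We prove that every one of these chains becomes constant, and that this happens at a tower of twos of height $d+O(1)$. Write $\mathrm{tow}(z)$ for the tower of height $z$, and let $n>d\ge1$. Then
$$(n-d,n)PFIN\ne(n+1-d,n+1)PFIN\quad\text{if } n\le \mathrm{tow}(d+1),$$
$$(n-d,n)PFIN=(n+1-d,n+1)PFIN\quad\text{if } n\ge \mathrm{tow}(d+4).$$
A more precise form of the first bound is sharp for one error. For two errors it shows that the chain descends strictly at least down to $(1279,1281)PFIN$. This solves the equality problem explicitly outside a finite interval of values of $n$ for each $d$. For $d\geq 2$ we do not determine the equalities inside that interval.

We also treat inclusions between different chains. Let $c(d,s)$ be the least $n$ such that every class learnable with $d$ errors on $n$ functions is learnable with $d+s$ errors on any number of functions, both learners being popperian. For $1\le s\le d$ we show
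$$d-11s-10\ \le\ \log^*c(d,s)\ \le\ d-s+\log^*s+5 .$$
Thus the threshold is elementary in $d$ if the number of errors may double. It is still a tower of linear height if that number may grow by at most a twelfth.

### 1.1 Notation and Definitions

We write $\omega$ for the natural numbers and $\varphi_e$ for the partial recursive function with index $e$. Logarithms have base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(z+1)=2^{\mathrm{tow}(z)}$, and let $\log^*x$ be the least $z$ with $\mathrm{tow}(z)\ge x$. For tuples of functions with the same index set, $\mathrm{dist}(f,g)$ is the number of $j$ with $f_j\ne g_j$.

**Definition 1.1** [6, 7] Let $1\le m\le n$. A *popperian learner* for $n$ functions is a total algorithm which maps initial segments of $n$ functions either to "?" or to $n$ indices of total functions. Its *answer* on $f_1,\dots,f_n$ is its first output other than "?". A class $S$ of total recursive functions belongs to $(m,n)PFIN$ if some popperian learner, on all pairwise distinct $f_1,\dots,f_n\in S$, gives an answer $(e_1,\dots,e_n)$ with $\varphi_{e_j}=f_j$ for at least $m$ values of $j$.

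For $n>d\ge0$ we abbreviate $(n-d,n)PFIN$ to $P(d,n)$.

**Definition 1.2** For $d,s\ge0$, let $c(d,s)$ be the least $n>d$ such that $P(d,n)\subseteq P(d+s,k)$ for all $k>d+s$. If there is no such $n$, let $c(d,s)=\infty$.

### 1.2 Basic Facts and Earlier Results

**Fact 1.3** [6], [7, Facts 1.2, 1.3] *$P(d,n+1)\subseteq P(d,n)$, with equality if $d=0$. If $d>e$, then $P(d,n)\not\subseteq P(e,k)$.*

So the inclusions of Definition 1.2 hold for every $n\ge c(d,s)$.

**Fact 1.4** [7, Propositions 3.1, 3.13, Theorem 3.2] *$c(1,0)=5$. If $d<n<3d$, then $P(d,n)\ne P(d,n+1)$.*

The closest result for general $d$ concerns polynomial time frequency computation. Hinrichs and Wechsung [5] proved that the classes with parameters $(m,m+d)$ and $(m+1,m+d+1)$ differ for $m<2^d$ and coincide for large $m$. That setting is governed by admissible sets [8]. Separations by admissible sets carry over to $PFIN$ [7, Theorem 3.9], but equalities in general do not [7, Fact 3.12].

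Our problem can be read as a Helly-type question in which the centre of a Hamming ball has to be built up step by step. For static families of balls of radius $d$, Alon, Jin, and Sudakov [1] showed that the Helly number is $2^{d+1}$.

The only earlier results used in our proofs are Fact 1.3 and Fact 2.2 below.

## 2 Noninclusions for Popperian Parallel Learning

In this section we give winning strategies for Anke in the game of [7]. They yield the lower bounds.

### 2.1 The Game

We state the game in terms of partitions. A class corresponds to the set of Anke's markers on one node in [7].

**Definition 2.1** [7, Definition 2.2] Let $1\le m\le n\le k$ and $1\le h\le k$. The numbers $1,\dots,k$ are called *coordinates*. Let $\Omega$ be the family of $n$-element sets of coordinates, and let $\Omega_j=\{D\in\Omega:j\in D\}$.

In the game $G(m,n;h,k)$ each $\Omega_j$ is partitioned into classes. Initially it is a single class, which Boris holds. A move of Anke divides one class into two or more nonempty classes. If Boris held that class, he replies by taking one of the parts. At the start and in each reply he may also abandon coordinates for good, holding no class there.

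Anke wins if, at the start or after some reply, one can pick at most one class for each coordinate so that

- every $D\in\Omega$ lies in at least $m$ of the picked classes, and
- Boris holds fewer than $h$ of them.

Otherwise Boris wins.

**Fact 2.2** [7, Theorem 2.3] *For $n\le k$, the inclusion $(m,n)PFIN\subseteq(h,k)PFIN$ holds exactly when Boris can force a win in $G(m,n;h,k)$.*

The following bookkeeping is convenient. For each $j$, Anke keeps a set $B_j\subseteq\Omega$, initially $\Omega$, such that $B_j\cap\Omega_j$ is Boris' class. She may *offer* a division of $B_j$ into two parts. If both parts meet $\Omega_j$, she makes the corresponding move and Boris chooses a part. If only one part meets $\Omega_j$, no move is made and he is deemed to choose that part. If he abandons $j$, she makes his choices there for him.

The chosen part becomes $B_j$. The other part, possibly empty, is *rejected at $j$* and is never divided there again.

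Anke takes coordinates *into use* one by one and makes offers only at these. A *selection* $w$ assigns to every coordinate $j$ in use either $\emptyset$ or a set rejected at $j$. The *score* of $D$ under $w$ is the number of coordinates $j$ in use with $j\notin D$ or $D\in w(j)$.

**Lemma 2.3** *Let $d<n\le k$ and $d+s<k$. Suppose that, using at most $d+s+1$ coordinates, Anke can force the existence of a selection under which every $D$ has score at least $s+1$. Then $P(d,n)\not\subseteq P(d+s,k)$.*

**Proof:** Assign $\emptyset$ to further coordinates until exactly $d+s+1$ are in use. At each $j$ in use, pick the class $w(j)\cap\Omega_j$ if it is nonempty. At every other $j$ pick $\Omega_j$.

Each $D$ lies in a picked class at all but at most $(d+s+1)-(s+1)=d$ of its $n$ coordinates. Boris holds at most $k-(d+s+1)$ picked classes. So Anke wins $G(n-d,n;k-d-s,k)$, and Fact 2.2 applies. ∎

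### 2.2 Equal Numbers of Errors

Define
$$a_0=1,\qquad b_0=0,\qquad a_{t+1}=2^{a_t}a_t,\qquad b_{t+1}=2^{a_t}b_t+1 .$$
Then $b_1=1$, $b_2=5$, $b_3=1281$ and $b_4=1281\cdot2^{2048}+1$. Since $a_t\ge\mathrm{tow}(t)$, we have $b_{d+1}>\mathrm{tow}(d+1)$ for $d\ge1$.

**Theorem 2.4** *If $d<n<b_{d+1}$, then $P(d,n)\not\subseteq P(d,n+1)$.*

**Proof:** Let $k=n+1$, and identify $i$ with the set $\{1,\dots,k\}-\{i\}$. Then $\Omega=\{1,\dots,k\}$, and $i$ has positive score under every selection once coordinate $i$ is in use. For $t=d+1,d,\dots,0$ Anke reaches the following situation.

$(*)_t$ Exactly $d+1-t$ coordinates are in use. There is a list of $a_t$ selections, repetitions allowed, such that at most $b_t$ members of $\Omega$ have score 0 under all of them.

As $k\le b_{d+1}$, copies of the empty selection witness $(*)_{d+1}$.

Assume $(*)_{t+1}$, and let $X$ consist of the members with score 0 under all listed selections. No element of $X$ is a coordinate in use. Anke takes a new coordinate $j$ into use, choosing it from $X$ if $X\ne\emptyset$. Put $a=a_t$, and index the list as $w_{\sigma,p}$ with $\sigma\in\{0,1\}^a$ and $1\le p\le a$. Anke labels the members of $\Omega$ with words from $\{0,1\}^a$:

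- Each $i\notin X$ gets a word $\sigma$ such that $i$ has positive score under some $w_{\sigma,p}$.
- The at most $2^ab_t$ elements of $X-\{j\}$ are labelled so that each word goes to at most $b_t$ of them.
- If $j\in X$, its label is arbitrary.

She makes $a$ offers at $j$. The $p$-th one divides $B_j$ according to the $p$-th bit of the label. Let $\sigma$ be the word of the bits chosen, and let $Z_1,\dots,Z_a$ be the rejected sets. For $p=1,\dots,a$, extend $w_{\sigma,p}$ by assigning $Z_p$ to $j$. These $a$ selections form the new list.

A member whose label differs from $\sigma$ lies in some $Z_p$. A member outside $X$ with label $\sigma$ already has positive score under some $w_{\sigma,p}$. The member $j$ scores at coordinate $j$. Only the at most $b_t$ elements of $X-\{j\}$ with label $\sigma$ remain, so $(*)_t$ holds.

Finally, $(*)_0$ is the hypothesis of Lemma 2.3 for $s=0$. ∎

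### 2.3 Additional Errors

If $s$ further errors are allowed, every score has to reach $s+1$. The next strategy works on all these score levels at once, so the tower is paid for only once.

**Theorem 2.5** *Let $s\ge1$ and $z=d-11s-10\ge0$. If $d<n<\mathrm{tow}(z)$ and $k=(n+1)(d+s+1)$, then $P(d,n)\not\subseteq P(d+s,k)$.*

**Proof:** Put $q=s+1$. Say that $X\subseteq\Omega$ has *rank $r$* if a single selection gives all its members score at least $r$. Subsets inherit ranks, and ranks persist when more coordinates are used. If $X$ has rank $r$ and is then contained in a set rejected at a new coordinate, it acquires rank $r+1$. Anke's aim is to give $\Omega$ rank $q$. She plays in three stages.

(1) *Partition $\Omega$ into at most $n+1$ sets of rank $q$.*

Divide the coordinates into $n+1$ blocks of size $d+s+1$. Every $D$ is disjoint from some block. Group the $D$ by the first block they miss, and call the nonempty groups *atoms*.

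At a new coordinate, Anke offers divisions into unions of atoms until Boris is left with one atom. Every other atom is contained in a rejected set and gains a rank. She then takes into use a new coordinate from the block belonging to Boris' atom, so this atom gains a rank as well. After $q$ repetitions, which use $2q$ coordinates, all atoms have rank $q$. No block runs out, since $2q\le d+s+1$.

(2) *Reduce the number of sets to at most $4^q$.*

Anke maintains partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots,\mathcal P_q$ of $\Omega$. Each refines its predecessor, and the cells of $\mathcal P_r$ have rank $r$. Initially $\mathcal P_1,\dots,\mathcal P_q$ all consist of the atoms.

A *round* uses one new coordinate $j$. Put $Y_0=\Omega$. For $r=1,\dots,q$ in turn, Anke repeatedly bisects the collection of $\mathcal P_r$-cells in $B_j$, until $B_j$ has shrunk from $Y_{r-1}$ to a single cell $Y_r\in\mathcal P_r$. This takes at most $\lceil\log|\mathcal P_r|\rceil$ offers. For $r\geq1$, the new partition $\mathcal P'_r$ consists of

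- the cells of $\mathcal P_{r-1}$ other than $Y_{r-1}$,
- the sets rejected on the way from $Y_{r-1}$ to $Y_r$, and
- the cell $Y_r$.

Sets of the first two kinds had rank $r-1$ and lie in sets rejected at $j$. So all cells of $\mathcal P'_r$ have rank $r$. Every cell of $\mathcal P'_{r+1}$ lies in a cell of $\mathcal P_r$, and $\mathcal P_r$ refines $\mathcal P'_r$. Hence the new partitions are nested. Their sizes satisfy
$$|\mathcal P'_r|\le|\mathcal P_{r-1}|+\lceil\log|\mathcal P_r|\rceil .$$

For integers $p\le z$ let $y_p=\max\{\mathrm{tow}(z-p),q+1\}$, and for $p>z$ let $y_p=q+1$. This sequence is nonincreasing, and both $\log y_p$ and $\log(2q+1)$ are at most $y_{p+1}$. We claim that after $p$ rounds
$$|\mathcal P_r|\le(2r+1)\,y_{p-r+1}\qquad(0\le r\le q).$$
This is clear for $r=0$. For $p=0$ and $r\geq 1$ it follows from $n+1\le y_0$. For the induction step with $r\geq1$, put $y=y_{p-r+2}$. The recurrence gives $|\mathcal P'_r|\le(2r-1)y+2y$, as required.

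After $z+q-1$ rounds we therefore have $|\mathcal P_q|\le(2q+1)(q+1)\le4^q$, using $q\ge2$.

(3) *Give rank $q$ to $\Omega$.*

We use Gilbert's greedy construction of codes [4]. A ball of radius $2q$ in $\{0,1\}^{9q}$ has size
$$\sum_{i\le2q}\binom{9q}{i}\le4^{2q}(5/4)^{9q}<128^q .$$
So there are $4^q$ words of length $9q$ with pairwise distances greater than $2q$. Assign distinct such words to the cells of $\mathcal P_q$. Anke makes one offer at each of $9q$ new coordinates, dividing $\Omega$ by the corresponding bit.

Boris' choices form a word, and at most one cell has a codeword at distance less than $q$ from it. Select the rejected set at each of the $9q$ coordinates. This gives score at least $q$ outside the exceptional cell. On the earlier coordinates use a selection which witnesses the rank of the exceptional cell, if there is one. Now $\Omega$ has rank $q$.

Altogether Anke has used $2q+(z+q-1)+9q=d+s+1$ coordinates, so Lemma 2.3 applies. ∎

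## 3 Inclusions for Popperian Parallel Learning

As in [7], the simulating learner first collects the answers of the given learner on all $n$-element subtuples. We regard these answers as experts and merge them bit by bit.

The basic rule is to follow the larger group, in the spirit of the halving method [2], with size measured by a covering number. When the experts who have disagreed with us are sufficiently scattered, we pass to a problem with one error fewer. Reduction arguments of a different kind are used for popperian teams in [3].

### 3.1 Panels of Experts

**Definition 3.1** A *panel* consists of

- finite sets $\Omega$ of *experts* and $I$ of *coordinates*,
- for each $j\in I$, a set $A_j\subseteq\Omega$ of experts who *abstain* at $j$,
- a family $\mathcal C$ of subsets of $\Omega$, and
- indices of total recursive functions $F_{i,j}:\omega\to\{0,1\}$ for $i\in\Omega$ and $j\in I$.

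Let $f=(f_j)_{j\in I}$ be a tuple of $\{0,1\}$-valued functions. Expert $i$ *errs* on $f$ at $j$ if $i\notin A_j$ and $F_{i,j}\ne f_j$. The tuple $f$ is *$r$-compatible* with the panel, via $C\in\mathcal C$, if every expert outside $C$ errs on $f$ at no more than $r$ coordinates.

The $A_j$ and the members of $\mathcal C$ are the *basic sets*. For $X\subseteq\Omega$, let $\ell(X)$ be the least number of basic sets covering $X$, possibly $\infty$. The *width* of the panel is $\ell(\Omega)$.

For $d\le e$, a number $M$ is a *$(d,e)$-bound* if some algorithm, given any panel of width greater than $M$, computes indices of total $\{0,1\}$-valued functions $g=(g_j)_{j\in I}$ such that $\mathrm{dist}(f,g)\le e$ for every $d$-compatible $f$.

The function $\ell$ is computable, monotone and subadditive. To *restrict* a panel to $X\subseteq\Omega$ and $I'\subseteq I$, discard the other experts and coordinates and intersect the basic sets with $X$. The restriction has width at least $\ell(X)$. With a panel of width greater than 1, no tuple is $r$-compatible for negative $r$.

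**Lemma 3.2** *Let $M$ be a $(d,e)$-bound, $n\ge M$ and $n>d$. Then $P(d,n)\subseteq P(e,k)$ for all $k>e$.*

**Proof:** For $k\le n$ use Fact 1.3 and $d\le e$. Let $k>n$ and $S\in P(d,n)$. On input $f_1,\dots,f_k$, run the learner for $S$ on every $n$-element set $D$ of coordinates and wait for all answers. They give total functions $\psi_{D,j}$ for $j\in D$.

Form the panel whose experts are the sets $D$, with $A_j=\{D:j\notin D\}$ and $\mathcal C=\{\emptyset\}$. Let $F_{D,j}$ be the characteristic function of the graph of $\psi_{D,j}$, or zero if $j\notin D$. Any $n$ coordinates lie in a common $D$, so the width exceeds $n$.

Compute $g$ from this panel. Let $\hat g_j(x)$ be the least $y\le\max_{D\ni j}\psi_{D,j}(x)$ with $g_j(\langle x,y\rangle)=1$, or 0 if there is none. Answer with indices of $\hat g_1,\dots,\hat g_k$. These functions are total whatever the input was.

Suppose that the $f_j$ are distinct members of $S$. If $f_j$ is one of the $\psi_{D,j}$, let $f'_j$ be the characteristic function of its graph. Otherwise let $f'_j=1-g_j$. Then $f'$ is $d$-compatible, so $g_j=f'_j$ for at least $k-e$ coordinates. For each of these, $\hat g_j=f_j$. ∎

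**Lemma 3.3** *The number 3 is a $(0,0)$-bound.*

**Proof:** Given $j$ and $x$, let $V_\beta=\{i\notin A_j:F_{i,j}(x)=\beta\}$. Since $\Omega=A_j\cup V_0\cup V_1$ and $\ell(\Omega)>3$, some $\beta$ has $\ell(V_\beta)\ge2$. Let $g_j(x)$ be such a $\beta$. If $f$ is 0-compatible via $C$, then $V_{1-f_j(x)}\subseteq C$, and hence $\beta=f_j(x)$. ∎

### 3.2 Removing One Error

We may assume $I\ne\emptyset$. Fix an effective enumeration $(j_t,x_t)_{t\in\omega}$ of $I\times\omega$ without repetitions. At step $t$ our algorithms output the bit $\beta_t=g_{j_t}(x_t)$. The definitions and the two lemmas that follow do not depend on how these bits are chosen.

Let $Z_t$ be the set of experts $i\notin A_{j_t}$ for which $t$ is the first step with coordinate $j_t$ at which $i$'s value differs from the output. Put
$$R_t=\bigcup_{u<t}Z_u,\qquad E_t=\Omega-R_t .$$
So $E_t$ consists of the experts who have not yet disagreed with the output. For $i\in R_t$, let $\tau(i)$ be the least $u$ with $i\in Z_u$. Let $\ell_t(X)$ be the least size of a cover of $X$ by basic sets and sets $Z_u$ with $u<t$.

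Given $f$, call step $t$ a *mistake* if it is the first step with coordinate $j_t$ at which the output differs from $f$. We record three properties.

(I) *If $i\in Z_u$ and $u$ is not a mistake, then $i$ errs at $j_u$.*

If there was an earlier mistake at this coordinate, then $i$ agreed with that wrong bit. Otherwise $\beta_u$ is right, and $i$ disagrees with it.

(II) *If $u$ is a mistake and $i\notin Z_u$, then $i$ errs or abstains at $j_u$.*

Suppose $i$ does not abstain. If $i$ disagreed with the output at this coordinate before $u$, apply (I). Otherwise $i$ agrees with the wrong bit $\beta_u$.

(III) *If $f$ is $r$-compatible and there are more than $r$ mistakes before $t$, then $\ell(E_t)\le r+2$.*

By (II), $E_t$ is covered by the witnessing set $C$ and the sets $A_j$ for the coordinates of $r+1$ mistakes.

Let $I'\subseteq I$ with $|I-I'|\le1$, and let $g'$ be a tuple indexed by $I'$. To *hand over* to $g'$ at step $t$ means to keep the bits output before $t$, to take the remaining bits on $I'$ from $g'$, and to set all others to 0.

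A tuple $f'$ indexed by $I'$ is a *$t$-variant* of $f$ if $f'_j=f_j$ for every $j\in I'$ without a mistake before $t$. By (II), an expert who lies in no $Z_u$ for a mistake $u<t$ errs on a $t$-variant only at coordinates where it errs on $f$. This applies in particular to all members of $E_t$.

(IV) *If $\mathrm{dist}(f',g')\le e-1$ for all $t$-variants $f'$, then handing over to $g'$ at step $t$ gives $\mathrm{dist}(f,g)\le e$.*

To see this, take the variant with $f'_j=1-g'_j$ at the coordinates of the mistakes before $t$. Then $f'_j=g'_j$ implies $f_j=g_j$, and at most one coordinate lies outside $I'$.

**Lemma 3.4** *Let $p\geq1$, $M\ge p+2$ and $\ell_t(R_t)\ge M^3$. Then one can compute a panel of width greater than $M$, with coordinates $I'\subseteq I$ and $|I-I'|\le1$, which has the following property. If $f$ is $r$-compatible with the old panel and has at most $p$ mistakes before $t$, then every $t$-variant of $f$ is $(r-1)$-compatible with the new panel.*

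**Proof:** Replace $\mathcal C$ by the family of all unions of one member of $\mathcal C$ with at most $p$ sets $Z_u$, $u<t$. Let $H_j=\{i\in R_t:j_{\tau(i)}=j\}$. Consider the following candidates for the new panel:

(a) for each $j\in I$, the restriction to $H_j$ and $I-\{j\}$;

(b) the restriction to $R_t$ and $I$, with every $A_j$ enlarged by $H_j$.

Suppose that all candidates have width at most $M$. Compute $\ell_t$ in the old panel. From (a) we get $\ell_t(H_j)\le(p+1)M$ for all $j$. Then (b) gives $\ell_t(R_t)\le M(1+(p+1)M)<M^3$, a contradiction. So some candidate has width greater than $M$, and we choose it.

Let $f$ be $r$-compatible via $C$, and let $C'$ be the union of $C$ with the $Z_u$ for all mistakes $u<t$. Then $C'$ belongs to the enlarged family. Let $i\notin C'$ be an expert of the chosen panel. It errs on a $t$-variant only where it errs on $f$, hence at no more than $r$ coordinates.

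Moreover $\tau(i)$ is not a mistake, so by (I) one of its errors on $f$ in the old panel is at $j_{\tau(i)}$. In the new panel that coordinate has been deleted, or $i$ abstains there. So at most $r-1$ errors remain. ∎

The next lemma is the main point of the proof. As long as Lemma 3.4 does not apply, only a bounded number of steps can do real damage to $E_t$, however many coordinates there are.

**Lemma 3.5** *Let $p\geq1$, $M\ge p+2$ and $L=M^{3p+1}$. Suppose that $\ell_u(R_u)<M^3$ for all $u\le t$, and that some $p$-compatible $f$ has at most $p$ mistakes before $t$. Then there are a set $U$ of at most $L$ steps and a set $O\subseteq\Omega$ with $\ell(O)\le L$ such that*
$$E_u-E_{u+1}\subseteq O\qquad\text{for all }u\le t\text{ with }u\notin U .$$

**Proof:** Let $f$ be $p$-compatible via $C$, and put $K=M^3-1$. For every $u\le t$, fix a cover of $R_u$ by at most $K$ sets, each of which is basic or of the form $Z_v$ with $v<u$. Call these $v$ the *children* of $u$. The *roots* are $t$ and the mistakes before $t$.

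Let $U$ consist of the steps reached from a root by passing to a child at most $p$ times. Let $O$ be the union of $C$ and the basic sets in the covers of the steps reached by passing to a child fewer than $p$ times. Both $|U|$ and $\ell(O)$ are at most
$$(p+1)(1+K+\dots+K^p)\le(p+1)(K+1)^p\le L .$$

It remains to show that $\tau(i)\in U$ for every $i\in R_{t+1}-O$. Let $u_0$ be the least root with $i\in Z_{u_0}$, or $u_0=t$ if there is none. Then $\tau(i)\le u_0$.

The steps $u<u_0$ with $i\in Z_u$ are not mistakes, and they have distinct coordinates. By (I), $i$ errs at each of these coordinates. Since $i\notin C$, there are at most $p$ such steps.

Suppose we have found $u_0>u_1>\dots>u_\nu>\tau(i)$, where each of $u_1,\dots,u_\nu$ is a child of its predecessor and $i\in Z_{u_1},\dots,Z_{u_\nu}$. Counting $\tau(i)$ as well, we get $\nu+1\le p$. So the basic sets in the cover of $R_{u_\nu}$ lie in $O$. As $i\in R_{u_\nu}-O$, some child $u_{\nu+1}$ of $u_\nu$ has $i\in Z_{u_{\nu+1}}$.

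The sequence therefore reaches $\tau(i)$ after passing to a child at most $p$ times. Hence $\tau(i)\in U$. ∎

**Proposition 3.6** *Let $1\le d\le e$. If $M\ge d+2$ is a $(d-1,e-1)$-bound, then $2^{M^{3d+2}}$ is a $(d,e)$-bound.*

**Proof:** Given a panel of width greater than $2^{M^{3d+2}}$, act at step $t$ as follows.

(1) *Try to remove an error.* If $\ell_t(R_t)\ge M^3$, form the panel of Lemma 3.4 with $p=d$. Apply the algorithm for $(d-1,e-1)$ to it, and hand over to the result.

(2) *Otherwise follow the larger group.* Output a bit $\beta_t$ which maximizes $\ell(E_{t+1})$.

This defines total functions in all cases. In (2), $E_t$ is the union of the two possible sets $E_{t+1}$, so $\ell(E_t)\le2\ell(E_{t+1})$.

Let $f$ be $d$-compatible. We claim that (2) makes at most $d$ mistakes. Otherwise let $t$ be mistake number $d+1$. Apply Lemma 3.5 with $p=d$ and $L=M^{3d+1}$. By (III), $\ell(E_{t+1})\le d+2\le L$.

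Now go backwards from $E_{t+1}$ to $E_0=\Omega$. A step in $U$ at most doubles $\ell$. A whole interval of steps outside $U$ adds only a subset of $O$, and so increases $\ell$ by at most $L$. Thus we start from the bound $2L$ and apply $x\mapsto2x+L$ at most $L$ times. This gives
$$\ell(\Omega)\le3L\,2^L\le2^{2L}\le2^{M^{3d+2}},$$
contrary to the assumption on the width. The claim follows.

If (1) never applies, the claim gives $\mathrm{dist}(f,g)\le d\le e$. If (1) applies at step $t$, then by the claim and Lemma 3.4 all $t$-variants of $f$ are $(d-1)$-compatible with the new panel. By (IV), $\mathrm{dist}(f,g)\le e$. ∎

**Theorem 3.7** *If $n\ge\mathrm{tow}(d+4)$, then $P(d,n)\subseteq P(d,k)$ for all $k>d$.*

**Proof:** Put $M_0=3$ and $M_i=2^{M_{i-1}^{3i+2}}$. By Lemma 3.3 and Proposition 3.6, $M_i$ is an $(i,i)$-bound. Let $W_i=M_i^{3i+6}$. Whenever $M_{i-1}\ge3i+6$, we have
$$\log W_i=(3i+6)M_{i-1}^{3i+2}\le W_{i-1}.\tag{+}$$
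This applies for all $i\ge2$. Since $W_1=2^{2187}\le\mathrm{tow}(5)$, we obtain $M_d\le\mathrm{tow}(d+4)$ for every $d$. Lemma 3.2 completes the proof. ∎

### 3.3 Additional Errors

When the number of errors may double, the exponential step of Proposition 3.6 can be avoided.

**Proposition 3.8** *Let $Q_0=3$ and $Q_e=Q_{e-1}^{3e+3}$. Then $Q_{2s}$ is an $(s,2s)$-bound.*

**Proof:** We prove the following statement by induction on $e$.

> Given two panels with the same coordinates, both of width greater than $Q_e$, one can compute a total $g$ such that $\mathrm{dist}(f,g)\le e$ whenever $f$ is $r_1$-compatible with the first panel and $r_2$-compatible with the second, with $r_1+r_2\le e$.

The proposition is the case of two equal panels and $e=2s$.

For $e=0$ use Lemma 3.3. Let $e\ge1$, $M=Q_{e-1}\ge e+2$ and $L=M^{3e+1}$, so that $Q_e=LM^2$. A superscript $a\in\{1,2\}$ refers to the panel, and covering numbers are taken in the panel concerned.

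At step $t$, let $V^a_\beta$ consist of the members of $E^a_t$ who do not abstain at $j_t$ and have value $\beta$ at $(j_t,x_t)$. Call this set *large* if $\ell(V^a_\beta)>M$. Use the first rule that applies. In (2) and (3) we hand over to the tuple which the induction hypothesis provides for the new pair of panels. Both new panels have width greater than $M$.

(1) *Give up.* If $\ell(E^a_t)\le2M+1$ for some $a$, set all remaining bits to 0.

(2) *Remove an error in one panel.* If $\ell_t(R^a_t)\ge M^3$ for some $a$, replace panel $a$ by the panel of Lemma 3.4 with $p=e$. Restrict the other panel to its set $E_t$ and to the same $I'$. Hand over.

(3) *Use a disagreement between the panels.* If $V^1_\beta$ and $V^2_{1-\beta}$ are large for some $\beta$, restrict the panels to these sets and to $I-\{j_t\}$. Hand over.

(4) *Follow both panels.* Output a bit $\beta$ such that neither $V^1_{1-\beta}$ nor $V^2_{1-\beta}$ is large.

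The bit in (4) exists. Since (1) fails, each panel has a large set. Since (3) fails, all large sets belong to the same bit. So $g$ is always total, and under rule (4) we have $\ell(E^a_t-E^a_{t+1})\le M$.

Let $f$ be as in the statement. We show by induction that, at every step $t$ which is reached, there have been at most $e$ mistakes and $\ell(E^a_t)>2M+1$ for both $a$. This is clear for $t=0$. Suppose it holds at $t$ and rule (4) is used. Lemma 3.5 with $p=e$ applies to each panel and gives
$$LM^2<\ell(\Omega^a)\le\ell(E^a_{t+1})+L+LM .$$
Thus $\ell(E^a_{t+1})>L>2M+1\ge e+2$. By (III) there are at most $e$ mistakes before $t+1$.

So rule (1) is never used, and if we never hand over then $\mathrm{dist}(f,g)\le e$.

Suppose we hand over at step $t$. For the $t$-variants of $f$, restricting a panel to a subset of $E^a_t$ does not increase $r_a$. Under rule (2), Lemma 3.4 lowers one of $r_1,r_2$ by one. Under rule (3), all experts in one of the two sets err on $f$ at the deleted coordinate, which has the same effect. In both cases the induction hypothesis and (IV) give $\mathrm{dist}(f,g)\le e$. ∎

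**Theorem 3.9** *If $1\le s\le d$, then $c(d,s)\le\mathrm{tow}(d-s+\log^*s+5)$. Moreover $c(d,d)\le 2^{2^{16d^2}}$ for $d\geq1$.*

**Proof:** Put $M_s=Q_{2s}$ and $M_i=2^{M_{i-1}^{3i+2}}$ for $i>s$. Then $M_{i-1}\ge3i+6$ for all $i>s$. By Propositions 3.8 and 3.6, $M_i$ is an $(i,i+s)$-bound. So $c(d,s)\le M_d$ by Lemma 3.2.

Again let $W_i=M_i^{3i+6}$. We have
$$\log W_s=(3s+6)(\log3)\prod_{i=1}^{2s}(3i+3)\le(6s+3)^{2s+2}.$$
Hence $\log\log W_s\le(2s+2)(s+3)\le16s^2$, which gives the second assertion.

As $16s^2\le2^{2^{2^s}}$, we also get $W_s\le\mathrm{tow}(\log^*s+5)$. The first assertion follows by applying $(+)$ for $i=s+1,\dots,d$. ∎

## 4 Explicit Results on the Equality and Inclusion Problems

We now combine the two directions.

**Theorem 4.1** *Let $d\ge1$. Then*
$$\mathrm{tow}(d+1)<b_{d+1}\le c(d,0)\le\mathrm{tow}(d+4).$$
*For $1\le s\le d$,*
$$d-11s-10\le\log^*c(d,s)\le d-s+\log^*s+5 .$$

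**Proof:** The first line follows from Theorems 2.4 and 3.7. The second follows from Theorems 2.5 and 3.9. Its lower bound is trivial if $d<11s+10$. ∎

**Corollary 4.2** *Let $1\le m\le n$, $1\le h\le k$ and $d=n-m$.*

(a) *If $n\ge\mathrm{tow}(d+4)$, then $(m,n)PFIN\subseteq(h,k)PFIN$ iff $d\le k-h$.*

(b) *If $k\ge n\ge\mathrm{tow}(d+4)$, then $(m,n)PFIN=(h,k)PFIN$ iff $d=k-h$.*

(c) *If $n<b_{d+1}$, then $(m,n)PFIN=(h,k)PFIN$ iff $(m,n)=(h,k)$.*

*In particular, the number of different criteria with exactly $d$ errors is at least $b_{d+1}-d$ and at most $\mathrm{tow}(d+4)$.*

**Proof:** Parts (a) and (b) follow from Fact 1.3 and Theorem 3.7. In (c), equality forces $k-h=d$ by Fact 1.3. If $k\ne n$, Theorem 2.4 applied to $\min\{n,k\}$ gives a strict step in the chain between the two criteria. The count follows from (b) and (c). ∎

By Facts 1.3 and 1.4, the lower bound $b_{d+1}$ is the exact value of $c(d,0)$ for $d\le1$.

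**Open Problem:** Is $c(2,0)=1281$? Is $P(d,n)\ne P(d,n+1)$ whenever $d<n<c(d,0)$?

**Open Problem:** Determine the asymptotic behaviour of $\log^*c(d,s)$ when $s/d$ tends to a constant strictly between 0 and 1.
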